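# Non-polyhedrality and undecidability theorems for surrogate duality with integer constraints

Claude

*Autonomous unpublished manuscript*

We show that for every $k\geqslant3$ there is a rational polytope in $R^{k+2}$ whose $k$-halfspace closure and $k$-dimensional projection closure are not polyhedra. These closures are the sets determined by surrogate duality with $k$ rational functionals when the variables are integer. This disproves two conjectures of Basu and Jiang for every $k$ for which they were open. For each fixed $k\geqslant31$ we also show that membership in these closures is undecidable, and so is the absence of a duality gap for a linear objective on a rational polytope.

## 1. Introduction

Let $\Omega$ be a non-empty compact convex subset of $F=R^n$ and $h$ a lower semi-continuous convex functional on $F$. I. Singer's duality theorem for convex multifunctions ([13], Theorem 3.1), applied to $\Gamma(x)=x+\Omega$ as at the end of [13], gives

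$$\inf_{y\in\Omega}h(y)=\sup_{0\neq\Phi\in F^*}\ \inf_{\substack{y\in F\\ \Phi(y)\in\Phi(\Omega)}}h(y).\tag{1.1}$$

Thus one scalar "surrogate" constraint can take the place of all the given ones. Surrogate constraints originate in integer programming (see [6]), where one of them is in general not enough. It is natural to ask what becomes of (1.1) when $y$ must be integer and $k$ functionals may be used at once.

From now on, let $\Omega$ be a non-empty rational polytope and $1\leqslant k\leqslant n$. Put

$$\alpha(h)=\inf_{y\in\Omega\cap Z^n}h(y),\qquad \beta_k(h)=\sup_{\Phi}\ \inf_{\substack{y\in Z^n\\ \Phi(y)\in\Phi(\Omega)}}h(y),\tag{1.2}$$

where $\Phi$ runs over the *rational* linear mappings of $R^n$ onto $R^k$. The condition $\Phi(y)\in\Phi(\Omega)$ means that $y\in\Omega+V$, where $V=\operatorname{Ker}\Phi$. We write

$$\Omega_V=\operatorname{conv}\big((\Omega+V)\cap Z^n\big).$$

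The dual bounds for all linear objectives together determine the *projection closure*

$$\mathcal P_k(\Omega)=\{y\in F\mid h(y)\geqslant\beta_k(h)\ \ (h\in F^*)\}=\bigcap_V\Omega_V,\tag{1.3}$$

where $V$ runs over the rational subspaces of dimension $n-k$. The other special case in [13], that of systems of inequalities, leads in the same way (see §4) to the *$k$-halfspace closure*

$$\mathcal H_k(\Omega)=\bigcap\operatorname{conv}(H_1\cap\dots\cap H_k\cap Z^n),\tag{1.4}$$

where $H_1,\dots,H_k$ run over the rational closed half-spaces containing $\Omega$. Any $k$ such half-spaces are invariant under some rational subspace of dimension $n-k$, so

$$\operatorname{conv}(\Omega\cap Z^n)\subset\mathcal P_k(\Omega)\subset\mathcal H_k(\Omega).\tag{1.5}$$

The basic question is whether these infinite families of dual bounds reduce to finitely many linear inequalities. For small $k$ they do.

THEOREM 1.1 ([12] for $k=1$; [1], Theorem 1.3 and §4, for $k=2$). *If $k\leqslant2$, then $\mathcal P_k(\Omega)=\mathcal H_k(\Omega)$ and this set is a rational polyhedron.*

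A. Basu and H. Jiang, who introduced (1.3) and (1.4) as cutting-plane closures, conjectured that $\mathcal H_k(\Omega)$ and $\mathcal P_k(\Omega)$ are rational polyhedra for every $k$ ([1], Conjectures 1 and 3). The neighbouring results point the same way. Polyhedrality holds for the split closure [2] and the lattice closures [4] of a rational polyhedron, for the Chvátal–Gomory closure of any compact convex set [3], and for the $k$-aggregation closures of packing and covering problems [5], [11].

We shall show that both conjectures fail for every $k\geqslant3$, so that the range of $k$ in Theorem 1.1 is exact. For larger $k$ we shall show that the closures and the values $\beta_k(h)$ cannot be computed at all, although $\alpha(h)$ is a minimum over a finite set. For this we need the following sharp form of Matiyasevich's theorem [9].

THEOREM 1.2 (Z.-W. Sun [15]). *No algorithm decides whether a given polynomial with integ coefficients in* 11 *variables has an integer zero.*

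Hilbert's tenth problem was applied to integer programming by Jeroslow [7], who used quadratic constraints and unbounded variables. Here the constraints are linear and the feasible set is bounded. The multiplications come only from the restriction on the number of functionals.

Three auxiliary results are collected in §2. The two main theorems are proved in §3; each of them treats both closures with a single polytope. Their consequences for duality are drawn in §4.

## 2. Three lemmas on lattice projections

LEMMA 2.1. *Let $V$ be a rational subspace of $R^n$.*

a) *$\Omega_V$ is a polyhedron, $\Omega_V+V=\Omega_V$, and $\Omega\cap(Z^n+V)\subset\Omega_V$.*

b) *If $u_1,\dots,u_r\in Z^n$ span the subspace $U$ and $p\in Z^n+V+U$, then the set $p+\sum_j[0,1]u_j$ meets $Z^n+V$.*

Proof. a) The set $(\Omega+V)\cap Z^n$ is invariant under the group $V\cap Z^n$, which spans $V$. Hence its convex hull is invariant under $V$. Its image in $R^n/V$ is a bounded subset of a lattice, so $\Omega_V$ is either empty or the sum of a polytope and $V$. If $p=z+v\in\Omega$ with $z\in Z^n$, $v\in V$, then $z\in\Omega_V$, whence $p\in\Omega_V$.

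b) Choose $\lambda_j$ with $p+\sum\lambda_ju_j\in Z^n+V$, and replace each $\lambda_j$ by its fractional part. ∎

The next lemma will force prescribed coordinates to vanish on $V$. Its hypothesis is the condition familiar from the description of maximal lattice-free sets [8].

LEMMA 2.2. *Let $B\subset R^d$ be a $d$-dimensional polytope having an integer point in the relative interior of each facet. Then there is a rational polytope $B'\subset\operatorname{Int}B$ with the following property. If $Q$ is a translate of a cube $[0,1]^l$ and $V$ is a rational subspace of $R^d\times R^l$ not contained in $\{0\}\times R^l$, then $B'\times Q$ meets $Z^{d+l}+V$.*

Proof. Let $v$ be a unit vector of $R^d$. Some facet of $B$ is not parallel to $v$. If $z$ is an integer point in its relative interior, then $z+\lambda v\in\operatorname{Int}B$ for some $\lambda\in R$. Hence some rational cube in $\operatorname{Int}B$ contains $z+\lambda v'$ for all $v'$ near $v$. By compactness, finitely many such cubes serve for all unit vectors. Let $B'$ be their convex hull.

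If $V\not\subset\{0\}\times R^l$, it follows that $\{\xi\}\times R^l$ meets $Z^{d+l}+V$ for some $\xi\in B'$. It remains to apply Lemma 2.1 b) to the unit vectors of $R^l$. ∎

Our last lemma expresses a Diophantine equation by collinearity conditions. The idea of encoding arithmetic by incidences is von Staudt's (see also [10], [14]). What matters here is that the number of conditions does not depend on the degree.

Let $\mathcal M$ be the set of monomials of degree at most $r$ in $\tau_1,\dots,\tau_\nu$, where $r\geqslant1$, and let $D=\sum_{\mu\in\mathcal M}D_\mu\mu$ have integer coefficients. In the coordinate space $W_0$ with unit vectors $e_\mu,e'_\mu$ $(\mu\in\mathcal M)$, consider the $\nu+3$ finite sets

$$E_1=\{e_\mu\}_{\mu\in\mathcal M},\qquad E_2=\{e'_\mu\}_{\mu\in\mathcal M}\cup\Big\{\sum_\mu D_\mu e_\mu\Big\},\qquad E_3=\{e_\mu+e'_\mu\}_{\mu\in\mathcal M},$$

$$E_{3+j}=\{e_\mu+e'_{\tau_j\mu}\mid\mu,\ \tau_j\mu\in\mathcal M\}\qquad(j=1,\dots,\nu).$$

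LEMMA 2.3. *$D$ has an integer zero if and only if there is a linear mapping $\Psi:W_0\to R^2$ with integer matrix, such that $\Psi(e_1)=(1,0)$, $\Psi(e'_1)=(0,1)$ and each $\Psi(E_i)$ lies on a line through the origin.*

Proof. If $D(\tau)=0$ with $\tau\in Z^\nu$, take $\Psi(e_\mu)=(\mu(\tau),0)$ and $\Psi(e'_\mu)=(0,\mu(\tau))$.

Conversely, the conditions on $E_1,E_2,E_3$ give integers $z_\mu$ with

$$\Psi(e_\mu)=(z_\mu,0),\qquad\Psi(e'_\mu)=(0,z_\mu),\qquad z_1=1,\qquad\sum D_\mu z_\mu=0.$$

Since $\Psi(E_{3+j})$ contains $(1,z_{\tau_j})$, we have $z_{\tau_j\mu}=z_{\tau_j}z_\mu$ whenever $\tau_j\mu\in\mathcal M$. Hence $(z_{\tau_1},\dots,z_{\tau_\nu})$ is a zero of $D$. ∎

## 3. The main theorems

In both proofs $a_1,\dots,a_d$ are the unit vectors of $R^d$, and $s(\xi)=\xi_1+\dots+\xi_d$ for $\xi\in R^d$. The factors of a product of coordinate spaces are identified with subspaces of the product.

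THEOREM 3.1. *For every $k\geqslant3$ there is a rational polytope $\Omega\subset R^{k+2}$ such that no polyhedron $G$ satisfies*

$$\mathcal P_k(\Omega)\subset G\subset\mathcal H_k(\Omega).$$

*In particular, neither $\mathcal P_k(\Omega)$ nor $\mathcal H_k(\Omega)$ is a polyhedron.*

Proof. Put $d=k-2$ and $n=d+4$. Write the points of $R^n$ as $(\xi,w)\in R^d\times W$, where $W=R^4$ has the unit vectors $b_1,\dots,b_4$. The facets of the simplex

$$B=\{\xi\in R^d\mid\xi_1\leqslant1,\dots,\xi_d\leqslant1,\ s(\xi)\geqslant0\}$$

contain $a_1,\dots,a_d,0$, respectively, in their relative interiors. Let $B'$ be given by Lemma 2.2. Define $\Omega$ as the convex hull of the integer points

$$p_0=0,\qquad p_i=a_i\quad(1\leqslant i\leqslant d),\qquad p_{d+1}=4b_2+b_3,$$

$$q_1=a_1+b_1,\qquad q_2=a_1+b_4,\qquad q_3=a_1+b_2+b_4$$

and of the three sets

$$\begin{aligned}
S_0&=B'\times[1,2]\times[0,1]\times[1,2]\times[-1,0],\\
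S_1&=\{0\}\times[1,2]\times[0,1]\times\{\tfrac12\}\times\{0\},\\
S_2&=\{a_1\}\times\{\tfrac12\}\times\{0\}\times[1,3]\times\{0\}.
\end{aligned}$$

We call these points, together with the vertices of $S_0,S_1,S_2$, the generators of $\Omega$. Let $\bar p$ be the barycentre of the $k$ points $p_0,\dots,p_{d+1}$, and put

$$y(t,r)=\bar p+\frac1{5k}\,(b_1-tb_2+rb_4).$$

We claim that

$$y(t,0)\notin\mathcal H_k(\Omega)\qquad(t>0),\tag{3.1}$$

$$y(t,t^2)\in\mathcal P_k(\Omega)\qquad\Big(0<t\leqslant\frac1{2d+8}\Big).\tag{3.2}$$

These claims imply the theorem. Indeed, suppose that an inequality $\lambda_0+\lambda_1t+\lambda_2r\geqslant0$ holds at $(t,t^2)$ for all small $t>0$. Then either $\lambda_0>0$, or $\lambda_0=0\leqslant\lambda_1$, so it holds also at $(t,0)$ for all small $t>0$. Hence, by (3.2), a polyhedron containing $\mathcal P_k(\Omega)$ contains $y(t,0)$ for some $t>0$. By (3.1), it is not contained in $\mathcal H_k(\Omega)$.

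*Proof of* (3.1). Fix an integer $m\geqslant1$ and put

$$\pi=w_1+mw_2,\qquad\rho=w_3-6mw_4.$$

On the generators these functionals take the following values.

| | $p_0,\dots,p_d$ | $p_{d+1}$ | $q_1$ | $q_2$ | $q_3$ | $S_0$ | $S_1$ | $S_2$ |
|---|---|---|---|---|---|---|---|---|
| $\pi$ | $0$ | $4m$ | $1$ | $0$ | $m$ | $\geqslant1$ | $\geqslant1$ | $\frac12$ |
| $\rho$ | $0$ | $1$ | $0$ | $-6m$ | $-6m$ | $\geqslant1$ | $\frac12$ | $[1,3]$ |

Consider the $k$ inequalities

$$\pi\geqslant\varepsilon\rho,\tag{3.3}$$

$$\pi+\tfrac16\rho\leqslant1+M(1-\xi_1),\tag{3.4}$$

$$2\rho-\tfrac1{4m}\pi\leqslant1+Ms(\xi),\tag{3.5}$$

$$\xi_i+\varepsilon\rho\leqslant1\qquad(2\leqslant i\leqslant d).\tag{3.6}$$

They hold on $\Omega$ for a sufficiently small rational $\varepsilon\in(0,1)$ and a sufficiently large integer $M>0$, for the following reasons.

- Every generator has $\pi\geqslant0$, and those with $\rho>0$ have $\pi>0$. This gives (3.3).
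- The generators with $\xi_1=1$ are $p_1,q_1,q_2,q_3$ and those in $S_2$, and they satisfy $\pi+\frac16\rho\leqslant1$. The others have $\xi_1<1$. This gives (3.4).
- The generators with $s(\xi)=0$ are $p_0,p_{d+1}$ and those in $S_1$, and they satisfy $2\rho-\frac1{4m}\pi\leqslant1$. The others have $s(\xi)>0$. This gives (3.5).
- For $i\geqslant2$, all generators have $\xi_i<1$ except $p_i$, at which $\rho=0$. This gives (3.6).

Now let an integer point satisfy (3.3)–(3.6). If $\rho\leqslant0$, then $\pi\geqslant\varepsilon\rho\geqslant4m\rho$. If $\rho\geqslant1$, then $\pi\geqslant1$ by (3.3), whence $\xi_1\leqslant0$ by (3.4), while $\xi_2,\dots,\xi_d\leqslant0$ by (3.6). Thus $s(\xi)\leqslant0$, and (3.5) gives $\pi\geqslant4m(2\rho-1)\geqslant4m\rho$. Consequently,

$$\pi-4m\rho=w_1+m(w_2-4w_3)+24m^2w_4\geqslant0\qquad\text{on }\mathcal H_k(\Omega).\tag{3.7}$$

At $y(t,0)$ the left-hand side equals $(1-mt)/(5k)$. Since $m$ was arbitrary, (3.1) follows.

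*Proof of* (3.2). Assume that $y(t,t^2)\notin\Omega_V$ for some rational subspace $V$ of dimension $n-k=2$. Then there is an affine functional

$$f(\xi,w)=\varphi(\xi)+c_1w_1+c_2w_2+c_3w_3+c_4w_4$$

which is non-negative on $\Omega_V$ and negative at $y(t,t^2)$. By Lemma 2.1 a), the linear part of $f$ vanishes on $V$, and

$$f\geqslant0\qquad\text{on }\Omega\cap(Z^n+V).\tag{3.8}$$

Put $\sigma=\max_jf(p_j)$. All $f(p_j)$ are non-negative, so $f(\bar p)\geqslant\sigma/k$, and therefore

$$5\sigma+c_1+t^2c_4<tc_2.$$

Moreover, $c_1=f(q_1)-f(p_1)\geqslant-\sigma$ and $c_4=f(q_2)-f(p_1)\geqslant-\sigma$. It follows that

$$\sigma+|c_1|+t^2|c_4|<tc_2.$$

Hence $c_2>0$, and we may assume $c_2=1$. Since $c_3+4=f(p_{d+1})-f(p_0)$, we obtain

$$\sigma<t,\qquad|c_1|<t,\qquad|c_3+4|<t,\qquad-t<c_4<1/t.\tag{3.9}$$

The values of $\varphi$ at $0,a_1,\dots,a_d$ lie in $[0,\sigma]$, and $\sum|\xi_i|\leqslant2d$ on $B$. Thus $\varphi\leqslant(2d+1)t$ on $B$. By (3.9), on $S_0\cup S_1\cup S_2$ we have

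$$f\leqslant w_2-4w_3+(2d+7)t<w_2-4w_3+1.$$

So $f<0$ on $S_0\cup S_1$ and $f<-3$ on $S_2$. By (3.8), none of $S_0,S_1,S_2$ meets $Z^n+V$. We use these three facts in turn.

Since $S_0$ misses $Z^n+V$, Lemma 2.2 gives $V\subset W$.

Let $U$ be the plane spanned by $b_1,b_2$. If $V\cap U=\{0\}$, then $V+U=W$, and $S_1$ meets $Z^n+V$ by Lemma 2.1 b). Hence $V\cap U\neq\{0\}$. As the linear part of $f$ vanishes on $V$, this means that

$$b_1-c_1b_2\in V.\tag{3.10}$$

Let $U'$ be the plane spanned by $b_1,b_3$. We have $b_3\notin V$, because $c_3\neq0$. So, if $V\cap U'\neq\{0\}$, then $b_1\in V+Rb_3$, and $S_2$ meets $Z^n+V$ by Lemma 2.1 b). Hence $V\cap U'=\{0\}$. Therefore $V+U'=W$ and, by (3.10), $c_1\neq0$.

Put $\theta=|c_1|$, so that $0<\theta<t\leqslant\frac1{10}$, and consider the rectangle

$$K=(1-\theta)S_2+\theta[q_2,q_3]\subset\Omega\cap(a_1+W).$$

Its edge vectors are $2(1-\theta)b_3$ and $\theta b_2$. The first has length greater than 1. By (3.10), the second is congruent modulo $V$ to $b_1$ or to $-b_1$. Thus $K+V$ contains a set of the form $p+[0,1]b_1+[0,1]b_3$, with $p\in a_1+W=a_1+V+U'$. By Lemma 2.1 b), $K$ meets $Z^n+V$.

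On the other hand, by (3.9), on $K$ we have

$$f<-3(1-\theta)+\theta\Big(t+\frac1t+1\Big)<-2+5t<0.$$

This contradicts (3.8), and (3.2) is proved. ∎

REMARK 3.1. a) For $k=3$ one can take $B'=\{\frac12\}$. Then $\Omega$ is the convex hull of 28 points of $R^5$, all of whose coordinates are multiples of $\frac12$.

b) The theorem has the following meaning in terms of multipliers. Dividing (3.7) by $m$ and letting $m\to\infty$, we see that $w_2-4w_3\geqslant0$ on the section $w_4=0$ of either closure. By (3.2), there is no $\lambda\in R$ such that $w_2-4w_3+\lambda w_4\geqslant0$ on the whole closure. Thus a linear problem on the closure can have a finite value and no Lagrange multiplier.

THEOREM 3.2. *Fix $\nu\geqslant1$ and $k\geqslant2\nu+9$. From any polynomial $D\in Z[\tau_1,\dots,\tau_\nu]$ one can compute a rational polytope $\Omega\subset R^n$ and a rational point $y^*$ with the following properties, where $\xi_0$ denotes the first coordinate.*

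a) *$\max\{\xi_0(y)\mid y\in\Omega\cap Z^n\}=0<\xi_0(y^*)$.*

b) *If $D$ has an integer zero, then there are $k$ rational half-spaces containing $\Omega$ whose common integer points all satisfy $\xi_0\leqslant0$. In particular, $y^*\notin\mathcal H_k(\Omega)$.*

c) *If $D$ has no integer zero, then $y^*\in\mathcal P_k(\Omega)$.*

*Consequently, for each fixed $k\geqslant31$, no algorithm decides, given a rational polytope $\Omega$ and a rational point $y$, whether $y\in\mathcal P_k(\Omega)$; and the same holds for $\mathcal H_k(\Omega)$.*

Proof. Put $N=\nu+3$ and $d=k-N-3$, so that $d\geqslant N$. Let $W_0,E_1,\dots,E_N$ be as in Lemma 2.3, and let $W$ be obtained from $W_0$ by adjoining $N$ further unit vectors $b_1,\dots,b_N$. Our space is

$$R^n=\{(\xi_0,\xi,\zeta,w)\}=R\times R^d\times R^N\times W,$$

so that $n-k=\dim W-2$. Put $\ell=2s(\xi)+1-\xi_0$. The facets of the simplex

$$B=\{(\xi_0,\xi)\mid\xi_1\leqslant1,\dots,\xi_d\leqslant1,\ \xi_0\geqslant0,\ \ell\geqslant0\}$$

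contain $(1,a_1),\dots,(1,a_d),(0,0),(1,0)$, respectively, in their relative interiors. Fix $B'$ as in Lemma 2.2; it does not depend on $D$.

Let $Q$ be the unit cube of $W$, let $g_1,\dots,g_N$ be the unit vectors of $R^N$, and put

$$C=\{(\lambda,\lambda')\in R^2\mid\lambda\geqslant\tfrac16,\ \lambda'\geqslant\tfrac16,\ \lambda+\lambda'\leqslant\tfrac{11}6\}.$$

This triangle contains no integer point. Define the following *test sets*, where $1\leqslant i\leqslant N$:

$$\begin{aligned}
S_0&=B'\times[0,1]^N\times Q,\\
S_i&=\{(1,a_i)\}\times\{\zeta\in[0,1]^N\mid\zeta_i=\tfrac12\}\times Q,\\
S'_0&=\{(1,0,0,\lambda e_1+\lambda'e'_1)\mid(\lambda,\lambda')\in C\},\\
S'_i&=\{(2,a_i,g_i)\}\times\Big(\tfrac12b_i+\sum_{e\in E_i}[0,1]e\Big).
\end{aligned}$$

Let $T$ be the simplex whose vertices are the origin and the $n-1$ unit vectors of the hyperplane $\xi_0=0$, and let $\bar p$ be its barycentre. Let $\Omega$ be the convex hull of $T$ and all the test sets.

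The point $y^*$ is obtained from $\bar p$ by replacing its first coordinate by a small rational $\delta>0$, chosen so that

$$y^*\in\operatorname{conv}(T\cup\{p\})\qquad\text{for each point }p\text{ of each test set}.\tag{3.11}$$

Such a $\delta$ can be computed from a positive lower bound for $\xi_0$ and an upper bound for the norm on the test sets. Indeed, for $\lambda=\delta/\xi_0(p)$, the point $(y^*-\lambda p)/(1-\lambda)$ lies in the hyperplane $\xi_0=0$ and tends to $\bar p$, uniformly in $p$, as $\delta\to0$.

The coordinates $(\xi_0,\xi)$ of each point of $\Omega$ lie in $B$. The face $\ell=0$ of $\Omega$ is $S'_0$. The face $\xi_i=1$ is $\{a_i\}$ for $i>N$, and $\operatorname{conv}(\{a_i\}\cup S_i\cup S'_i)$ for $1\leqslant i\leqslant N$. On the latter face we have $\xi_0=2\zeta_i\leqslant2$.

a) Since $0\in\Omega$, it suffices to exclude an integer point of $\Omega$ with $\xi_0\geqslant1$. Such a point is not in $S'_0$, so $\ell\geqslant1$. Then $2s(\xi)\geqslant\xi_0\geqslant1$, so $\xi_i=1$ for some $i\geqslant1$, and necessarily $i\leqslant N$. Now $\xi_0=2\zeta_i$ is even, so $\xi_0=2$ and the point lies in $S'_i$. But then its $b_i$-coordinate is $\frac12$, which is impossible.

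b) Let $\Psi$ be given by Lemma 2.3. For each $i$ choose a linear form $L_i$ on $R^2$, with coprime integer coefficients, which vanishes on $\Psi(E_i)$. Extend $\Psi$ to $W$ by choosing $\Psi(b_i)\in Z^2$ with $L_i(\Psi(b_i))=1$. Write $\Psi(w)=(\psi,\psi')$ and $\pi_i=L_i(\psi,\psi')$. These functionals have integer coefficients, and $\pi_i=\frac12$ on $S'_i$.

Consider the inequalities

$$\psi\geqslant\tfrac16-M_1\ell,\qquad\psi'\geqslant\tfrac16-M_1\ell,\qquad\psi+\psi'\leqslant\tfrac{11}6+M_1\ell,\tag{3.12}$$

$$\big|\pi_i-\tfrac12+M_3(2\zeta_i-\xi_0)\big|\leqslant M_2(2-\xi_0)+M_4(1-\xi_i)\qquad(1\leqslant i\leqslant N),\tag{3.13}$$

$$\xi_i+\varepsilon\xi_0\leqslant1\qquad(N<i\leqslant d).\tag{3.14}$$

They define $3+2N+(d-N)=k$ half-spaces. We choose the positive integers $M_1,\dots,M_4$ and the rational number $\varepsilon>0$ in the following order.

- Take $M_1$ so large that (3.12) holds on $\Omega$. This is possible because (3.12) holds on the face $\ell=0$.
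- The conditions (3.12) and $\ell\leqslant2d+1$, which hold on $\Omega$, confine $(\psi,\psi')$ to a bounded set. Take $M_2$ so that they imply $|\pi_i-\frac12|\leqslant M_2$ for all $i$, and put $M_3=2M_2+1$.
- Now (3.13) holds at $a_i$, on $S_i$ and on $S'_i$, hence on the face $\xi_i=1$. Take $M_4>M_2$ so large that it holds on $\Omega$.
- Take $\varepsilon$ so small that (3.14) holds on $\Omega$.

Assume that an integer point with $\xi_0\geqslant1$ satisfies (3.12)–(3.14). If $\ell\leqslant0$, then $(\psi,\psi')$ would be an integer point of $C$. So $\ell\geqslant1$, whence $s(\xi)\geqslant1$.

By (3.14), $\xi_i\leqslant0$ for $i>N$. Since the right-hand side of (3.13) is non-negative and $M_4>M_2$, we have $\xi_i\leqslant1$ for $1\leqslant i\leqslant N$. Hence $\ell\leqslant2d$, and $\xi_i=1$ for some $i\in\{1,\dots,N\}$.

For this $i$ the left-hand side of (3.13) is at least $\frac12$, which forces $\xi_0=1$. But then $2\zeta_i-\xi_0$ is odd. The left-hand side is therefore at least $M_3-M_2>M_2$, while the right-hand side equals $M_2$. This contradiction proves b).

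c) Assume that $y^*\notin\Omega_V$ for some rational subspace $V$ of dimension $n-k$. We shall show that $D$ has an integer zero. By (3.11) and Lemma 2.1 a), no test set meets $Z^n+V$.

Lemma 2.2, applied to $S_0$, shows that $\xi_0$ and $\xi$ vanish on $V$. If some $\zeta_i$ did not vanish on $V$, then $S_i$ would meet $Z^n+V$, by Lemma 2.1 b) applied to the unit vectors of $R^N\times W$ other than $g_i$. Hence $V$ is a subspace of $W$, of codimension 2.

Consider the additive group

$$\Lambda=\{(\lambda,\lambda')\in R^2\mid\lambda e_1+\lambda'e'_1\in Z^n+V\}\supset Z^2.$$

Since $S'_0$ misses $Z^n+V$, this group misses $C$. We claim that $\Lambda=Z^2$. Otherwise some element of $\Lambda$ has a non-integer coordinate, say the first. For a suitable integer multiple of this element, the first coordinate lies in $[\frac13,\frac23]+Z$. Adding a vector of $Z^2$, we get an element of $\Lambda$ in $[\frac13,\frac23]\times[\frac16,\frac76]\subset C$, which is impossible.

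It follows that $V$ meets the plane spanned by $e_1,e'_1$ only in $0$. So there is a linear mapping $\Psi:W\to R^2$ with kernel $V$, such that $\Psi(e_1)=(1,0)$ and $\Psi(e'_1)=(0,1)$. It maps the integer points of $W$ into $\Lambda=Z^2$.

If some $\Psi(E_i)$ spanned $R^2$, then $V$ and $E_i$ would span $W$, and $S'_i$ would meet $Z^n+V$ by Lemma 2.1 b). Thus each $\Psi(E_i)$ lies on a line through the origin. By Lemma 2.3, $D$ has an integer zero, which proves c).

The last assertion follows from b), c), (1.5) and Theorem 1.2, with $\nu=11$. ∎

REMARK 3.2. The dimension $n$ depends only on $k$, $\nu$ and the bound $r$ for the degree. By [9], there is a single polynomial with an integer parameter whose solvability in integers is undecidable as the parameter varies. Hence both membership problems are undecidable even for one suitable fixed pair $k,n$.

## 4. Consequences for linear systems and systems of inequalities

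In the terminology of [13], the value $\beta_k(h)$ corresponds to the linear system given by the identity mapping and the set $\Omega$. If

$$\Omega=\{y\in R^n\mid u(y)\leqslant0\},\qquad u(y)=Ay-b\in R^p,$$

with $A,b$ rational, then $u$ also defines a convex system. Imposing $k$ of its surrogate constraints ([13], (4.7)) at once, we obtain the dual value

$$\gamma_k(h)=\sup_{\Phi\geqslant0}\ \inf_{\substack{y\in Z^n\\ \Phi(u(y))\leqslant0}}h(y),\tag{4.1}$$

where $\Phi$ runs over the non-negative rational $k\times p$ matrices.

REMARK 4.1. *We have $\gamma_k(h)\leqslant\beta_k(h)\leqslant\alpha(h)$ and*

$$\mathcal H_k(\Omega)=\{y\in F\mid h(y)\geqslant\gamma_k(h)\ \ (h\in F^*)\}.$$

Indeed, each constraint set in (4.1) contains $\Omega+V$ for some rational subspace $V$ of dimension $n-k$, which gives the inequalities. By Farkas' lemma, every rational inequality valid on $\Omega$ is implied by a non-negative rational combination of the inequalities $u(y)\leqslant0$. Since the integer hull of a rational polyhedron is a polyhedron, the formula for $\mathcal H_k(\Omega)$ follows by separation.

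In particular, for the polytope of Theorem 3.1, no finite family of mappings $\Phi$ gives the values $\beta_k(h)$ for all linear $h$. The same is true of $\gamma_k(h)$.

THEOREM 4.1. *Fix $k\geqslant31$. No algorithm decides, given a rational polytope $\Omega=\{y\mid Ay\leqslant b\}$ containing $0$ and an integer linear functional $h$, whether $\beta_k(h)=\alpha(h)$. The same holds for the equality $\gamma_k(h)=\alpha(h)$.*

Proof. Take $\Omega$ and $y^*$ from Theorem 3.2 with $\nu=11$, and put $h=-\xi_0$. Then $\alpha(h)=0$. If $D$ has an integer zero, then $\gamma_k(h)=\beta_k(h)=0$, by Theorem 3.2 b) and Remark 4.1. Otherwise, Theorem 3.2 c) and (1.3) give

$$\gamma_k(h)\leqslant\beta_k(h)\leqslant h(y^*)<0.$$

The assertion now follows from Theorem 1.2. ∎

REMARK 4.2. Our results concern rational functionals, as do the conjectures in [1]. Rationality is used in Lemma 2.1 a), and we make no claim about the closures formed with arbitrary real functionals. Theorems 1.1 and 3.1 settle polyhedrality for every $k$. We do not know whether the problems of Theorems 3.2 and 4.1 are decidable for $3\leqslant k\leqslant30$.
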